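\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\bar{\mathcal{U}}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A One-Variable Proof of the Connection between\\ Mean-Field Equilibria and Social Optima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Li, Zhang and Zhao on mean-field games with finitely many, possibly non-convex, agents. The theorem states that under strong duality every solution of a modified social welfare problem is a mean-field equilibrium, and that the converse holds when the coupling is monotone. We read both directions off one real function on $[0,1]$ that joins the social costs of two control profiles. The Lagrange multiplier cancels from this function, so no optimal multiplier or saddle point is needed. The same function settles the convex case without a duality theorem. We also obtain the $\epsilon$-Nash property of the equilibrium from a single identity, with an explicit $\epsilon$. Two examples illustrate the role of the hypotheses.
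\end{abstract}

\section{Introduction}
Mean-field games describe many agents who affect one another only through an aggregate of their states \cite{LL}, \cite{HCM}. When the coupling is a gradient, equilibria can often be found by minimizing a single functional. This principle goes back to traffic models \cite{BMW}, and it underlies potential games with a continuum of players \cite{San} and potential mean-field games \cite{LL}, \cite{Gra}.

For finitely many agents with non-convex costs or action sets, the principle can fail. Li, Zhang and Zhao \cite[Theorems 2 and 3]{LZZ} proved that it is valid when the associated social welfare problem has strong duality. Their proof takes a saddle point of the Lagrangian, splits it among the agents and a virtual supplier, and identifies the multiplier with the mean-field term. The related characterization of equilibrium prices in \cite[Theorem 2.3]{Har} also rests on a decomposition of the Lagrangian. We know of no simpler published proof of the theorem of \cite{LZZ}.

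A second line of work mixes an optimizer with a competitor and differentiates in the mixing weight. The closest instance is due to Liu and Pfeiffer \cite[Theorem 3.4]{LP}, who minimize a convex function of an aggregate over a convex set of measures. H\"ofer and Soner \cite{HS} mix two controls by a coin flip, and use an invariance principle to show that the coin does not lower the optimal value. These arguments need optimality against mixtures, whereas the model of \cite{LZZ} need not admit mixtures at all. On the other hand, it is classical that the Lagrangian dual does not distinguish a problem from its randomized relaxation; see, e.g., \cite{Las}.

This paper combines these two known ideas and reduces them to an identity involving only two profiles. No relaxed problem has to be constructed, and no result of the cited papers is used. The outcome is the following.
\begin{itemize}
\item First, both directions of the theorem follow from one scalar function $h$. A zero duality gap gives $h(t)\ge h(0)$, and monotonicity gives $h'(t)\ge h'(0)$. The first direction does not use a dual solution, and the second does not use duality.
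\item Second, the convex case follows from the same function. In \cite{LZZ} it relies on the Lagrange duality theorem in vector spaces.
\item Third, the $\epsilon$-Nash property follows from one identity and the Cauchy--Schwarz inequality. This replaces two lemmas and two appendices of \cite{LZZ}.
\end{itemize}

Section 2 sets up the game and Section 3 treats the $\epsilon$-Nash property. Section 4 contains the main proof, which uses only the definitions of the earlier sections. Section 5 deals with existence and uniqueness, and Section 6 gives examples. Theorems 1--3 are numbered as in \cite{LZZ}.

\section{The Game in Function Spaces}
This section recalls the model of \cite{LZZ} and fixes the notation.

\subsection{The Model}
Let $\X$ be a real Hilbert space with inner product $x\cdot y$. Agent $i\in\{1,\dots,N\}$ picks a control $u_i$ in a subset $\mathcal U_i$ of a vector space. Its state is the random element $x_i=f_i(u_i,\pi_i)$ of $\X$, where $\pi_i$ is a noise. The control is admissible, written $u_i\in\U_i$, if $x_i$ takes values in a given set $\X_i\subseteq\X$ and $\E\|x_i\|^2\le C$. A \emph{profile} is a tuple $u=(u_1,\dots,u_N)$ of admissible controls. With $\bar x=\frac1N\sum_j x_j$, agent $i$ pays
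\begin{equation}\label{game}
J_i(u)=\E\big(V_i(x_i,u_i)+F(\bar x)\cdot x_i+G(\bar x)\big),
\end{equation}
where $F:\X\to\X$ and $G:\X\to\R$. Expectations of states are Bochner integrals, the expected costs are finite, and each $\U_i$ is non-empty. We abbreviate
\[
c_i(u_i)=\E V_i(x_i,u_i),\quad m_i(u_i)=\E x_i,\quad
c(u)=\sum_{i=1}^N c_i(u_i),\quad m(u)=\frac1N\sum_{i=1}^N m_i(u_i).
\]
The next conditions are standing hypotheses in \cite{LZZ}. Here they enter only the statements about $\epsilon$-Nash equilibria.

\begin{assumption}\label{reg}
(i) Under each profile the states are pairwise independent. (ii) $F$ is $L$-Lipschitz. (iii) $G$ is Fr\'echet differentiable and $\nabla G$ is $\beta$-Lipschitz.
\end{assumption}

\subsection{Objective}
Two links are to be proved. The first leads from the mean-field equations to approximate equilibria of \eqref{game}. The second, which is the main theorem, ties these equations to a social welfare problem. Neither assumes convexity of $V_i$ or $\U_i$.

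\section{Characterizing the Equilibrium}
This section compares two solution concepts. We write $(v_i,u_{-i})$ for the profile $u$ with its $i$th control replaced by $v_i$.

\begin{definition}
A profile $u$ is an $\epsilon$-Nash equilibrium if $J_i(u)\le J_i(v_i,u_{-i})+\epsilon$ for all $i$ and all $v_i\in\U_i$. It is a mean-field equilibrium if
\begin{equation}\label{mfe}
u_i\in\argmin_{v_i\in\U_i}\big(c_i(v_i)+y\cdot m_i(v_i)\big)\quad\text{for all }i,\qquad y=F(m(u)).
\end{equation}
\end{definition}

These are the mean-field equations (16)--(18) of \cite{LZZ}. They say that all the numbers
\[
\Delta_i(u,v_i)=c_i(v_i)-c_i(u_i)+F(m(u))\cdot\big(m_i(v_i)-m_i(u_i)\big)
\]
are non-negative. As is usual in the subject \cite{HCM}, \cite{LZZ}, we compare $\Delta_i$ with the true change of cost through the variance of $\bar x$.

\begin{theorem}\label{nash}
Under Assumption \ref{reg}, every mean-field equilibrium is an $\epsilon_N$-Nash equilibrium, where
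\[
\epsilon_N=\frac{2LC}{\sqrt N}+\frac{2LC}{N}+\frac{2\sqrt C\,\big(\|\nabla G(0)\|+\beta\sqrt C\big)}{N}=O\Big(\frac1{\sqrt N}\Big).
\]
\end{theorem}

\begin{proof}
Let $u$ be any profile. Let $x_i'$ and $\bar x'$ be the state of agent $i$ and the average state under $(v_i,u_{-i})$. Then
\begin{align}
J_i(v_i,u_{-i})-J_i(u)-\Delta_i(u,v_i)
={}&\E\big[(F(\bar x)-F(m(u)))\cdot(x_i'-x_i)\big]\notag\\
&+\E\big[(F(\bar x')-F(\bar x))\cdot x_i'\big]+\E\big[G(\bar x')-G(\bar x)\big].\label{split}
\end{align}
In the norm $\|\xi\|_2=(\E\|\xi\|^2)^{1/2}$, all states and averages have size at most $\sqrt C$. Hence $\|x_i'-x_i\|_2\le2\sqrt C$ and $\|\bar x'-\bar x\|_2\le2\sqrt C/N$. Independence gives
\[
\|\bar x-m(u)\|_2^2=\frac1{N^2}\sum_j\|x_j-\E x_j\|_2^2\le \frac CN .
\]
Integrating $\|\nabla G(z)\|\le\|\nabla G(0)\|+\beta\|z\|$ along the segment from $\bar x$ to $\bar x'$ gives
\[
|G(\bar x')-G(\bar x)|\le\Big(\|\nabla G(0)\|+\tfrac\beta2\big(\|\bar x\|+\|\bar x'\|\big)\Big)\|\bar x'-\bar x\|.
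\]
By the Cauchy--Schwarz inequality, the three expectations in \eqref{split} are bounded in absolute value by the three terms of $\epsilon_N$, in order. Thus
\begin{equation}\label{close}
\big|J_i(v_i,u_{-i})-J_i(u)-\Delta_i(u,v_i)\big|\le\epsilon_N .
\end{equation}
At a mean-field equilibrium $\Delta_i\ge0$, and the claim follows.
\end{proof}

\section{Connection to the Social Optimum}
This section proves the main theorem. From now on, as in \cite{LZZ}, $\phi:\X\to\R$ is a Fr\'echet differentiable function with $\nabla\phi=NF$. The modified social welfare problem is
\begin{equation}\label{social}
\min_{u,\,z}\ c(u)+\phi(z)\qquad\text{s.t.}\quad z=m(u),
\end{equation}
over profiles $u$ and $z\in\X$. Put $W(u)=c(u)+\phi(m(u))$ and $P^*=\inf_uW(u)$. A \emph{social optimum} is a profile with $W(u)=P^*$.

For two profiles $u,v$ and $t\in[0,1]$, define
\begin{equation}\label{h}
z_t=(1-t)\,m(u)+t\,m(v),\qquad h(t)=(1-t)\,c(u)+t\,c(v)+\phi(z_t).
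\end{equation}
Only costs and means are interpolated, so $h$ makes sense for arbitrary control sets. We have $h(0)=W(u)$, $h(1)=W(v)$, and by the chain rule
\begin{equation}\label{hprime}
h'(t)=c(v)-c(u)+NF(z_t)\cdot\big(m(v)-m(u)\big).
\end{equation}

\begin{lemma}\label{slope}
A profile $u$ is a mean-field equilibrium if and only if $h'(0)\ge0$ for every profile $v$.
\end{lemma}

\begin{proof}
By \eqref{hprime}, $h'(0)=\sum_i\Delta_i(u,v_i)$. For $v=(v_i,u_{-i})$ the sum reduces to its $i$th term.
\end{proof}

\subsection{Connection under Zero Duality Gap}
The Lagrangian of \eqref{social}, the dual function and the dual value are
\[
\mathcal L(u,z,\lambda)=c(u)+\phi(z)+N\lambda\cdot(m(u)-z),\qquad
D(\lambda)=\inf_{u,z}\mathcal L(u,z,\lambda),\qquad D^*=\sup_{\lambda\in\X}D(\lambda).
\]

\begin{definition}
Problem \eqref{social} has zero duality gap if $P^*=D^*$. It has strong duality if, in addition, the supremum $D^*$ is attained.
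\end{definition}

\begin{theorem}\label{main}
If \eqref{social} has zero duality gap, and in particular if it has strong duality, then every social optimum is a mean-field equilibrium.
\end{theorem}

\begin{proof}
Let $u$ be a social optimum and $v$ any profile. Since $(1-t)(m(u)-z_t)+t(m(v)-z_t)=0$, every $\lambda\in\X$ satisfies
\begin{equation}\label{key}
h(t)=(1-t)\,\mathcal L(u,z_t,\lambda)+t\,\mathcal L(v,z_t,\lambda)\ge D(\lambda).
\end{equation}
Hence $h(t)\ge D^*=P^*=h(0)$ on $[0,1]$. So $h'(0)\ge0$, and Lemma \ref{slope} applies.
\end{proof}

\subsection{Special Case with a Monotone Coupling}
The converse needs a sign condition on the coupling.

\begin{definition}
$F$ is monotone if $(F(z)-F(z'))\cdot(z-z')\ge0$ for all $z,z'\in\X$.
\end{definition}

\begin{theorem}\label{converse}
If $F$ is monotone, every mean-field equilibrium is a social optimum. If moreover \eqref{social} has zero duality gap, the mean-field equilibria are exactly the social optima.
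\end{theorem}

\begin{proof}
Let $u$ be a mean-field equilibrium and $v$ any profile. For $0<t\le1$, \eqref{hprime} and Lemma \ref{slope} give
\[
h'(t)=h'(0)+\frac Nt\big(F(z_t)-F(z_0)\big)\cdot(z_t-z_0)\ge0 .
\]
Hence $W(v)=h(1)\ge h(0)=W(u)$. The second statement now follows from Theorem \ref{main}.
\end{proof}

\begin{remark}
The proof in \cite{LZZ} selects a dual solution $\lambda^*$, shows that the primal optimum minimizes $\mathcal L(\cdot,\cdot,\lambda^*)$, and uses the supplier's problem to find that $\lambda^*=F(m(u))$. For the converse it rebuilds a minimizer of the Lagrangian and appeals to weak duality. None of these steps occurs above, because $\lambda$ cancels in \eqref{key}. The proof of Theorem \ref{converse} is the familiar sufficiency of a first-order condition, as in \cite[Theorem 3.4]{LP} and \cite[Lemma 3.3]{BLOPW}.
\end{remark}

Duality served only to show that $h(t)\ge h(0)$. For convex agents this inequality is immediate.

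\begin{assumption}\label{cvx}
For each $i$, the map $f_i$ is affine in $u_i$, the function $V_i$ is jointly convex, and the sets $\mathcal U_i$ and $\X_i$ are convex.
\end{assumption}

\begin{corollary}\label{convex}
Under Assumption \ref{cvx}, every social optimum is a mean-field equilibrium. If $F$ is also monotone, the two notions coincide.
\end{corollary}

\begin{proof}
Let $u$ be a social optimum, $v$ a profile, and $w=(1-t)u+tv$. The states under $w$ are the same convex combination of those under $u$ and $v$. So $w$ is admissible, $m(w)=z_t$, and $c(w)\le(1-t)c(u)+tc(v)$. Thus $h(t)\ge W(w)\ge W(u)=h(0)$, and $h'(0)\ge0$. Apply Lemma \ref{slope}, and Theorem \ref{converse} for the converse.
\end{proof}

The second statement is \cite[Corollary 2]{LZZ}, obtained here without a separation theorem or a constraint qualification.

\subsection{Relation to Approximate Potential Games}
The game \eqref{game} need not have an exact potential \cite{LZZ}. However, the function $h$ shows that $W$ is an $\alpha$-potential in the sense of \cite{GLZ}, whatever the duality gap. For the large-population limit of such games, see \cite{GWZ}.

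\begin{proposition}\label{alpha}
Under Assumption \ref{reg}, let $\alpha=\epsilon_N+2LC/N$. For every profile $u$ and every $v=(v_i,u_{-i})$,
\[
\big|J_i(v)-J_i(u)-\big(W(v)-W(u)\big)\big|\le\alpha .
\]
In particular, every social optimum is an $\alpha$-Nash equilibrium.
\end{proposition}

\begin{proof}
Here $\|m(v)-m(u)\|\le2\sqrt C/N$, so \eqref{hprime} gives $|h'(t)-h'(0)|\le4LCt/N$. Integration yields $|W(v)-W(u)-\Delta_i(u,v_i)|\le2LC/N$. Combine this with \eqref{close}.
\end{proof}

\section{Implications on Existence and Uniqueness}
This section recovers the existence and uniqueness criteria of \cite{LZZ}. There $P^*$ is written as a minimum, and we state its attainment explicitly.

\begin{proposition}
If a social optimum exists and \eqref{social} has strong duality, then a mean-field equilibrium exists. For monotone $F$ the converse holds.
\end{proposition}

\begin{proof}
The first claim follows from Theorem \ref{main}. Let $F$ be monotone, let $u$ be a mean-field equilibrium, and put $y=F(m(u))$. By Theorem \ref{converse}, $W(u)=P^*$. For every profile $v$ and every $z\in\X$,
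\[
\mathcal L(v,z,y)-W(u)=\sum_i\Delta_i(u,v_i)+\big[\phi(z)-\phi(m(u))-Ny\cdot(z-m(u))\big].
\]
The sum is non-negative by \eqref{mfe}. So is the bracket, since a function with a monotone gradient is convex. Hence $D(y)\ge P^*$. Since $D(\lambda)\le\mathcal L(u,m(u),\lambda)=P^*$ for all $\lambda$, we get $D(y)=D^*=P^*$.
\end{proof}

\begin{proposition}
(i) If $F$ is monotone and \eqref{social} has at most one solution, there is at most one mean-field equilibrium. (ii) If \eqref{social} has a solution and zero duality gap, and the mean-field equilibrium is unique, then that equilibrium is a social optimum.
\end{proposition}

\begin{proof}
Part (i) is immediate from Theorem \ref{converse}, and part (ii) from Theorem \ref{main}.
\end{proof}

Part (i) covers the case where \eqref{social} is strictly convex in $(u,z)$, since $\phi$ is then convex and $F$ is monotone.

\section{Case Studies}
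This section shows what the hypotheses do in two small games. In both, $\X=\R$, $x_i=u_i$, and $V_i=G=0$.

\subsection{Example: Monotone Coupling with Binary Actions}
Let $\U_i=\{-1,1\}$, $F(z)=z$ and $\phi(z)=Nz^2/2$. Then $D(\lambda)=-N|\lambda|-N\lambda^2/2$, so $D^*=0$. For even $N$ we have $P^*=0$, and by Theorem \ref{converse} the mean-field equilibria are the profiles with $m(u)=0$.

For odd $N$ we have $P^*=1/(2N)$. There is no mean-field equilibrium, since an agent in the majority has $\Delta_i(u,-u_i)=-2|m(u)|<0$. If $u$ is a social optimum and $v$ reverses the action of such an agent, then $h(t)=(1-2t)^2/(2N)$. This function dips below $h(0)$ by exactly the duality gap. Thus the hypothesis of Theorem \ref{main} cannot be dropped, although Proposition \ref{alpha} still applies.

\subsection{Example: Non-Monotone Coupling with Convex Actions}
Let $\U_i=[-1,1]$, $F(z)=-z$ and $\phi(z)=-Nz^2/2$. Now $D\equiv-\infty$, so the Lagrangian has no saddle point. Corollary \ref{convex} nevertheless shows that the social optima $\pm(1,\dots,1)$ are mean-field equilibria. The profile $u=0$ is a mean-field equilibrium that is not optimal, so the first statement of Theorem \ref{converse} can fail without monotonicity.

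\section{Conclusion}
This paper derived the theorem of Li, Zhang and Zhao from the single function \eqref{h}. Its endpoint values are social costs, its initial slope expresses the mean-field equations, and it never falls below the dual value. These three facts show that social optima are equilibria when the duality gap is zero. For a monotone coupling the slope never falls below its initial value, which gives the converse.

\begin{thebibliography}{99}
\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Japanese Journal of Mathematics}, 2(1):229--260, 2007.

\bibitem{HCM} M. Huang, P. E. Caines, and R. P. Malham\'e. Large-population cost-coupled LQG problems with nonuniform agents: individual-mass behavior and decentralized $\varepsilon$-Nash equilibria. \emph{IEEE Transactions on Automatic Control}, 52(9):1560--1571, 2007.

\bibitem{BMW} M. Beckmann, C. B. McGuire, and C. B. Winsten. \emph{Studies in the Economics of Transportation}. Yale University Press, 1956.

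\bibitem{San} W. H. Sandholm. Potential games with continuous player sets. \emph{Journal of Economic Theory}, 97(1):81--108, 2001.

\bibitem{Gra} P. J. Graber. Remarks on potential mean field games. arXiv:2405.15921, 2024.

\bibitem{LZZ} S. Li, W. Zhang, and L. Zhao. Connections between mean-field game and social welfare optimization. arXiv:1703.10211, 2017.

\bibitem{Har} T. Harks. Pricing in resource allocation games based on Lagrangean duality and convexification. arXiv:1907.01976, 2019.

\bibitem{LP} K. Liu and L. Pfeiffer. Mean field optimization problems: stability results and Lagrangian discretization. arXiv:2310.20037, 2023.

\bibitem{HS} F. H\"ofer and H. M. Soner. Optimal control and potential games in the mean field. arXiv:2408.00733, 2024.

\bibitem{Las} J. B. Lasserre. Duality and randomization in nonlinear programming. \emph{ANZIAM Journal}, 42(E):E27--E68, 2001.

\bibitem{BLOPW} J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer, and C. Wan. Large-scale nonconvex optimization: randomization, gap estimation, and numerical resolution. arXiv:2204.02366, 2022.

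\bibitem{GLZ} X. Guo, X. Li, and Y. Zhang. An $\alpha$-potential game framework for $N$-player dynamic games. arXiv:2403.16962, 2024.

\bibitem{GWZ} X. Guo, M. Wang, and Y. Zhang. Limit theory for $N$-player $\alpha$-potential games. arXiv:2606.09815, 2026.
\end{thebibliography}

\end{document}
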